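\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\alg}{\textsc{CB-MNL}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}_d}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of the Regret Bound for the\\ Multinomial Logit Contextual Bandit}
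\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the contextual MNL-Bandit problem, a seller repeatedly offers an assortment and learns a $d$-dimensional utility parameter from the purchases that follow. Agrawal, Tulabandhula and Avadhanula stated a regret bound of order $\tilde{\mathrm O}(d\sqrt T+\kappa d^2)$ for their optimistic algorithm \alg{}, in which the curvature constant $\kappa$ does not multiply $\sqrt T$. We give a short, self-contained proof of this bound, with their constants and their $\kappa$. It rests on one Gaussian integral, elementary bounds on $e^b-1-b$, and one telescoping determinant. It uses no Bernstein inequality for vector martingales, no self-concordance calculus and no derivatives of the revenue. The same argument covers the convex relaxation of the algorithm. Two printed definitions must be corrected: the confidence radius lacks a term that the original proof uses, and the matrix treated as the Hessian of the log-loss must be that Hessian. We show by example that the bound fails without the second correction.
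\end{abstract}

\section{Introduction}

A seller who can display only $K$ products must decide which ones to show before knowing what consumers like. In the contextual multinomial logit (MNL) model, each product has a vector of $d$ attributes, and its mean utility is an unknown linear function of that vector. Every assortment earns revenue and also gives information about this function. The seller's regret is the revenue lost over $T$ rounds through not knowing it in advance.

\citet{ata} proposed the optimistic algorithm \alg{} for this problem. Their Theorem~1 bounds its regret by $\tilde{\mathrm O}(d\sqrt T+\kappa d^2)$, where $\kappa$ measures how flat the choice probabilities can become. This paper gives an elementary proof of that theorem. We first review the literature and the role of $\kappa$, then describe the simplifications and compare them with the closest proofs.

\subsection{Related literature}

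Optimistic parameter search and the determinant potential come from linear bandits \citep{dani,aps}. The first extensions to generalized linear rewards \citep{filippi} paid a factor $\kappa$ in the leading term, as did the MNL analysis of \citet{oi}. For logistic bandits, the case $K=1$, \citet{faury} and \citet{abeille} moved $\kappa$ to a lower-order term. They combined a self-normalized Bernstein inequality with the self-concordance of the log-loss \citep{bach}. \citet{ata} and \citet{pg} carried this approach to assortments. Later algorithms have sharper leading terms \citep{lo24,lo25,zhang}.

A second line of work builds confidence sets from likelihood ratios. It goes back to \citet{ville} and \citet{robbins}, and has been developed for generalized linear models by \citet{lyj-a,lyj-b}, \citet{kirschner} and \citet{clerico}. Our only probabilistic step belongs to this line.

\subsection{On the parameter $\kappa$}

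Write $p_i$ for the probability that item $i$ is bought and $p_0$ for the probability of no purchase. \citet{ata} assume $p_i(1-p_i)\ge1/\kappa$, whereas \citet{pg} and \citet{lo24,lo25} work with a lower bound on the smaller quantity $p_ip_0$. When all utilities vanish, the resulting constants have orders $K$ and $K^2$. A bound stated with the second constant therefore does not imply the same bound with the first. We use the first, and only through its consequence $p_i\ge1/\kappa$ for offered items.

\subsection{Contributions}

We keep the usual outline of an optimistic analysis and simplify each of its steps.
\begin{enumerate}
\item \emph{The confidence set contains the true parameter.} A Gaussian integral shows that no parameter has much larger likelihood than the true one. A large gradient at the true parameter would produce such a parameter one short step away. This gives the required radius directly (Lemma~\ref{lem:cover}).
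\item \emph{The prediction error is controlled by one quadratic form.} The revenue is $1-p_0$, and the change in $\log p_0$ is exactly a linear term plus a relative entropy. One matrix bounds both (Lemma~\ref{lem:pred}), so a single potential yields both terms of the regret.
\item \emph{The confidence set is small in that form.} Relative entropy is a weighted sum of values of $e^b-1-b$. We compare it with a sum of squares, one outcome at a time (Lemma~\ref{lem:size}).
\end{enumerate}
Beyond calculus and linear algebra, the proof quotes only Ville's inequality.

\subsection{Comparison with notable prior works}

\noindent\textbf{Comparison with \citet{ata}.} Their argument imports a multinomial Bernstein inequality, proves self-concordance relations, expands each choice probability to second order and sums two potentials. \citet{lo24} report technical errors in it. In particular, it treats the Jacobian of the softmax as diagonal. We use none of its lemmas, and Appendix~\ref{app:diag} shows that this issue affects the statement as well as the proof.

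\smallskip
\noindent\textbf{Comparison with \citet{pg}.} Theirs is the closest analysis we know. They extend the Bernstein inequality to multinomial noise, establish a self-concordance-like property, expand the revenue to second order and adapt the elliptical potential lemma. The three steps above replace this machinery. Their algorithm is optimistic item by item. Their bound is instance dependent and carries powers of $K$.

\smallskip
\noindent\textbf{Comparison with \citet{lo24,lo25}.} These papers analyze other algorithms, based on mirror descent or on a likelihood-ratio set, and rely on refined self-concordance estimates. They obtain guarantees that we do not claim, including variance-dependent regret and a leading term with only logarithmic dependence on the norm of the parameter. Potentials built from centered attribute vectors, like ours, appear there and in \citet{chen}.

\smallskip
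\noindent\textbf{Comparison with \citet{faury} and \citet{abeille}.} The form of the confidence set and the step length in Lemma~\ref{lem:cover} come from the first paper, whose concentration proof uses truncated Gaussian mixtures. The factor $1/(2+|b|)$ in Lemma~\ref{lem:tech} appears in the second, at the end of a self-concordance calculation. Here it is applied directly to log-ratios of choice probabilities.

\smallskip
\noindent\textbf{Comparison with \citet{clerico} and \citet{lyj-a}.} The first half of Lemma~\ref{lem:cover} is a standard mixture bound in the style of \citet{kn}. \citet{clerico} develop such bounds and point out that the mixture may depend on the true parameter, as ours does. \citet{lyj-a} use the split of the log-likelihood into a linear term and a relative entropy. We use these ideas to validate the gradient-based set of \alg{}.

\section{Preliminaries}

\subsection{Notations}

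For a positive semi-definite matrix $\mathbf M$, let $\|x\|_{\mathbf M}^2=x^\top\mathbf Mx$. The Euclidean norm is $\|x\|$. For a positive probability vector $p$ and a real vector $u$ on the same finite set, $\E_pu$ and $\Var_p(u)$ are the mean and variance of $u_i$ when $i\sim p$. We put
\[
D_p(u)=\log\E_pe^{u}-\E_pu .
\]
This is the relative entropy of $p$ with respect to its \emph{tilt} $q_i=p_ie^{u_i}/\E_pe^u$. Adding a constant to $u$ changes neither $q$ nor $D_p(u)$.

\subsection{Model setting}

\paragraph{Rewards model.} In round $t$ the platform sees attribute vectors $x_{t,1},\dots,x_{t,N}\in\R^d$, which may depend adversarially on the past. It offers a set $\Q_t$ of at most $K$ items. Let $0$ denote no purchase and put $x_{t,0}=0$. For an assortment $\Q$ and $i\in\Q\cup\{0\}$, define
\[
\mu_{t,i}(\Q,\theta)=\frac{\exp(x_{t,i}^\top\theta)}{\sum_{j\in\Q\cup\{0\}}\exp(x_{t,j}^\top\theta)} .
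\]
For the offered set we abbreviate this probability vector to $p_t(\theta)$. Given everything up to and including the choice of $\Q_t$, the consumer picks $i_t\sim p_t(\theta_*)$, where $\theta_*$ is unknown. Let $\bX_t$ have columns $x_{t,i}$, $i\in\Q_t\cup\{0\}$. Then $p_t(\theta+\xi)$ is the tilt of $p_t(\theta)$ by $\bX_t^\top\xi$.

\paragraph{Regret.} Each sale earns one unit, so the expected revenue is $\mu_t(\Q,\theta)=1-\mu_{t,0}(\Q,\theta)$. The regret over the known horizon $T$ is
\[
\mathbf R_T=\sum_{t=1}^T\Big[\max_{|\Q|\le K}\mu_t(\Q,\theta_*)-\mu_t(\Q_t,\theta_*)\Big].
\]

\subsection{Assumptions}

\begin{assumption}\label{as:bound}
All attribute vectors have norm at most $1$, and $\theta_*$ lies in a known compact set $\Theta$. We write $S=\max_{\theta\in\Theta}\|\theta\|$ and $c=1+2S$.
\end{assumption}

\begin{assumption}\label{as:kappa}
For all rounds $t$, assortments $\Q$, items $i\in\Q$ and $\theta\in\Theta$, we have $\mu_{t,i}(\Q,\theta)(1-\mu_{t,i}(\Q,\theta))\ge1/\kappa$.
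\end{assumption}

\citet{ata} print Assumption~\ref{as:kappa} for all $\theta\in\R^d$, which would force every attribute vector to vanish. We need it only on $\Theta$. As in their paper, $L$ and $M$ are upper bounds on the first two derivatives of a softmax coordinate in its own utility. These derivatives are $z(1-z)$ and $z(1-z)(1-2z)$ with $z\in(0,1)$, so
\[
L\ge\tfrac14,\qquad M\ge\tfrac1{6\sqrt3}>\tfrac3{32}.
\]

\subsection{Maximum likelihood estimate}

Fix $\lambda>0$. The log-likelihood and its regularized version are
\[
\ell_t(\theta)=\sum_{s<t}\log p_{s,i_s}(\theta),\qquad \cL_t(\theta)=\ell_t(\theta)-\tfrac\lambda2\|\theta\|^2,
\]
and $\hat\theta_t$ maximizes $\cL_t$ over $\R^d$. Since a tilt satisfies $\log(q_i/p_i)=(u_i-\E_pu)-D_p(u)$, we have the exact expansion
\begin{equation}\label{eq:expand}
\ell_t(\theta+\xi)-\ell_t(\theta)=\nabla\ell_t(\theta)^\top\xi-\sum_{s<t}D_{p_s(\theta)}(\bX_s^\top\xi).
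\end{equation}
Let $\bS_s(\theta)$ be the covariance matrix of $x_{s,i}$ when $i\sim p_s(\theta)$. Then
\begin{equation}\label{eq:H}
\bH_t(\theta):=-\nabla^2\cL_t(\theta)=\lambda\bI+\sum_{s<t}\bS_s(\theta).
\end{equation}

\subsection{Confidence sets}

For $\delta\in(0,1]$, define
\[
\Lambda_t=\log\frac1\delta+d\log2+\frac d2\log\Big(1+\frac{LKt}{d\lambda}\Big),
\qquad
\gamma_t=\sqrt\lambda\,S+\frac{\sqrt\lambda}2+\frac{2\Lambda_t}{\sqrt\lambda}.
\]
The radius $\gamma_t$ increases with $t$, and the AM--GM inequality gives
\begin{equation}\label{eq:gamma}
\gamma_t^2\ge\lambda S^2+4\Lambda_t>1 .
\end{equation}
The confidence set is
\begin{equation}\label{eq:C}
C_t(\delta)=\big\{\theta\in\Theta:\ \|\nabla\cL_t(\theta)\|_{\bH_t^{-1}(\theta)}\le\gamma_t\big\}.
\end{equation}
In the notation of \citet{ata}, $\nabla\cL_t(\theta)=g_t(\hat\theta_t)-g_t(\theta)$.

\begin{remark}[Two corrections]\label{rem:fix}
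Eq~\eqref{eq:C} differs from the printed definition in two places.

(i) The printed radius omits $\sqrt\lambda S$. The original appendix does use this term: it identifies the remaining terms with $\gamma_t-\sqrt\lambda S$. Without it, $C_1(\delta)=\{\theta\in\Theta:\sqrt\lambda\|\theta\|\le\gamma_1\}$ can be empty.

(ii) The printed matrix is
\[
\bH_t^{\rm diag}(\theta)=\lambda\bI+\sum_{s<t}\sum_{i\in\Q_s}p_{s,i}(\theta)(1-p_{s,i}(\theta))\,x_{s,i}x_{s,i}^\top ,
\]
which the original appendix takes to be the Hessian of the log-loss. It equals the Hessian when $K=1$, but in general it lacks the cross terms. With $\bH_t^{\rm diag}$ the regret bound is false already for $K=2$ (Proposition~\ref{prop:diag}).
\end{remark}

\section{Algorithm}

In round $t$, \alg{} observes the attribute vectors, forms $C_t(\delta)$ and selects
\begin{equation}\label{eq:alg}
(\Q_t,\theta_t)\in\argmax_{|\Q|\le K,\ \theta\in C_t(\delta)}\mu_t(\Q,\theta).
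\end{equation}
It offers $\Q_t$ and records $i_t$. Ties are broken by any fixed rule. If the set is empty, the algorithm uses an arbitrary $\theta_t\in\Theta$. We keep $\lambda$ constant over the horizon, as the original proof does; Remark~\ref{rem:lambda} treats varying $\lambda$.

\section{Main results}

The following is Theorem~1 of \citet{ata}, read with Remark~\ref{rem:fix}.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:bound} and~\ref{as:kappa}, for every $\lambda>0$, with probability at least $1-\delta$ the regret of \alg{} satisfies
\[
\mathbf R_T\le C_1\gamma_T\sqrt{2dT\log\Big(1+\frac{LKT}{d\lambda}\Big)}+C_2\,\kappa\,\gamma_T^2\,d\log\Big(1+\frac{KT}{d\lambda}\Big),
\]
where $C_1=4+8S$ and $C_2=4(4+8S)^{3/2}M$.
\end{thm}

The proof gives the smaller constants $\sqrt{12}\,(1+2S)$ and $3(1+2S)$. Substituting for $\lambda$ gives the order of the bound.

\begin{corol}\label{cor:order}
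Fix $S$ and $\delta$, take $L,M\le1$, and let $\lambda=d\log(KT)$ with $KT\ge2$. Then $\gamma_T=\mathrm O(\sqrt{d\log(KT)})$ and $\mathbf R_T=\mathrm O\big(d\sqrt T\log(KT)+\kappa d^2\log^2(KT)\big)$ with probability at least $1-\delta$.
\end{corol}

We deduce the theorem from three lemmas, which are proved in Appendices~\ref{app:tech}--\ref{app:size}. Only the first involves randomness.

\begin{lemma}\label{lem:cover}
With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\ell_t(\theta_*+\xi)-\ell_t(\theta_*)\le\Lambda_t+\tfrac\lambda4\|\xi\|^2\qquad\text{for all }t\ge1,\ \xi\in\R^d .
\end{equation}
On this event, $\theta_*\in C_t(\delta)$ for all $t$.
\end{lemma}

On the event \eqref{eq:event}, Eq~\eqref{eq:alg} shows that the regret of round $t$ is at most the \emph{prediction error} $\mu_t(\Q_t,\theta_t)-\mu_t(\Q_t,\theta_*)$.

\subsection{Bounds on prediction error}

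We measure errors by a variance with modified weights. For $\theta\in\Theta$, a round $s$ and $p=p_s(\theta)$, put
\[
w_0=\frac{p_0}c,\qquad w_i=\max\Big\{\frac{p_i}c,\frac1\kappa\Big\}\quad(i\in\Q_s).
\]
Let $\bA_s(\theta)=\sum_iw_i(x_{s,i}-m)(x_{s,i}-m)^\top$, where $m=\sum_iw_ix_{s,i}/\sum_iw_i$ and the sums run over $\Q_s\cup\{0\}$. Equivalently,
\begin{equation}\label{eq:A}
\|\xi\|^2_{\bA_s(\theta)}=\min_{a\in\R}\sum_iw_i(x_{s,i}^\top\xi-a)^2 .
\end{equation}
Set $\bG_t(\theta)=\lambda\bI+\sum_{s<t}\bA_s(\theta)$. With weights $p_i$, Eq~\eqref{eq:A} would define $\bS_s(\theta)$. Assumption~\ref{as:kappa} gives $p_i/c\le w_i\le p_i$, so
\begin{equation}\label{eq:compare}
\bA_s(\theta)\preceq\bS_s(\theta),\qquad \bH_t(\theta)\preceq c\,\bG_t(\theta).
\end{equation}
We write $\bA_t$ and $\bG_t$ when $\theta=\theta_*$. The part $p_i/c$ of the weight will produce the leading term of the regret, and the floor $1/\kappa$ the second term.

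\begin{lemma}\label{lem:pred}
For every $\xi\in\R^d$,
\[
\mu_t(\Q_t,\theta_*+\xi)-\mu_t(\Q_t,\theta_*)\le\sqrt c\,\|\xi\|_{\bA_t}+\tfrac\kappa4\|\xi\|_{\bA_t}^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:size}
Suppose $\theta_*\in C_t(\delta)$. Then every $\theta\in\Theta$ satisfies
\[
\|\theta-\theta_*\|_{\bG_t}^2\le4c\gamma_t^2+4\big(\cL_t(\theta_*)-\cL_t(\theta)\big).
\]
If also $\theta\in C_t(\delta)$, the right side is at most $6c\gamma_t^2$.
\end{lemma}

\subsection{Regret calculation}\label{sec:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event \eqref{eq:event} and put $B=\sqrt{6c}\,\gamma_T>1$. By Lemma~\ref{lem:size}, $\|\theta_t-\theta_*\|_{\bG_t}\le B$ for all $t\le T$.

Let $\rho_t$ be the largest eigenvalue of $\bG_t^{-1/2}\bA_t\bG_t^{-1/2}$ and let $m_t=\min\{1,\rho_t\}$. The regret of round $t$ is at most
\[
B\sqrt{c\,m_t}+\tfrac\kappa4B^2m_t .
\]
If $\rho_t\le1$, this follows from Lemma~\ref{lem:pred} and $\|\theta_t-\theta_*\|^2_{\bA_t}\le\rho_tB^2$. Otherwise the expression exceeds $1$, which bounds the regret of any round.

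Next, $m_t\le2\log(1+\rho_t)$ and $\det\bG_{t+1}\ge(1+\rho_t)\det\bG_t$. Also $\tr\bA_t\le K/2$, by Eq~\eqref{eq:compare} and Lemma~\ref{lem:tech}(b). Telescoping, and then applying AM--GM to the eigenvalues of $\bG_{T+1}$, we get
\[
\sum_{t=1}^Tm_t\le2\log\det(\bG_{T+1}/\lambda)\le\Gamma:=2d\log\Big(1+\frac{KT}{2d\lambda}\Big).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:regret}
\mathbf R_T\le B\sqrt{cT\Gamma}+\tfrac\kappa4B^2\Gamma .
\end{equation}

It remains to read off the constants. Since $1+2z\le(1+z)^2$ and $L\ge1/4$, we have $\Gamma\le4d\log(1+LKT/(d\lambda))$. Also $\Gamma\le2d\log(1+KT/(d\lambda))$. So the stated bound holds with the constants $\sqrt{12}\,c\le4c=C_1$ and $3c\le32Mc^{3/2}=C_2$.
\end{proof}

\begin{remark}[Varying regularization]\label{rem:lambda}
Suppose round $t$ uses some $\lambda_t\ge\lambda$ in $\cL_t$, $\bH_t$ and $\gamma_t$, with $\Lambda_t$ unchanged. Increasing $\lambda$ only weakens \eqref{eq:event} and enlarges $\bG_t$. The same proof therefore gives the bound with $\max_{t\le T}\gamma_t$ in place of $\gamma_T$.
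\end{remark}

\subsection{Convex relaxation of the confidence set}

\citet{ata} also run \alg{} on a sublevel set of the log-loss $-\cL_t$,
\[
E_t(\delta)=\{\theta\in\Theta:\ \cL_t(\hat\theta_t)-\cL_t(\theta)\le\beta_t^2\},\qquad\beta_t=\gamma_t+\gamma_t^2/\lambda .
\]
This set is convex when $\Theta$ is. It does not involve $\bH_t$, so Remark~\ref{rem:fix}(ii) leaves this version of the algorithm unchanged.

\begin{corol}
With $E_t(\delta)$ in Eq~\eqref{eq:alg}, the bound \eqref{eq:regret} holds with probability at least $1-\delta$ for $B^2=4c\gamma_T^2+4\beta_T^2$. In particular, the conclusion of Corollary~\ref{cor:order} still holds.
\end{corol}

\begin{proof}
Take $\xi=\hat\theta_t-\theta_*$ in \eqref{eq:event} and use $\|\xi\|^2\le2\|\hat\theta_t\|^2+2S^2$. With Eq~\eqref{eq:gamma}, this gives $\cL_t(\hat\theta_t)-\cL_t(\theta_*)\le\Lambda_t+\lambda S^2\le\beta_t^2$. Hence $\theta_*\in E_t(\delta)$, and the regret is again at most the prediction error. Since $\cL_t(\theta_*)-\cL_t(\theta_t)\le\beta_t^2$, Lemmas~\ref{lem:cover} and~\ref{lem:size} give $\|\theta_t-\theta_*\|_{\bG_t}\le B$. The derivation of \eqref{eq:regret} now applies as written. For $\lambda=d\log(KT)$ we have $\beta_T=\gamma_T+\mathrm O(1)$.
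\end{proof}

\section{Conclusion and discussion}

The additive dependence on $\kappa$ follows from one comparison: the quadratic form \eqref{eq:A} is bounded by the relative entropy of a round, and it bounds the revenue error of that round. The original constants and both confidence sets are covered by this comparison and the single event \eqref{eq:event}.

Lemma~\ref{lem:cover} uses the fact that choices follow the MNL model exactly. It does not replace the inequality of \citet{faury} for general bounded noise. We have also not tried to reach the sharper leading terms known for other algorithms.

\appendix
\section{Appendix}

\subsection{Technical lemma}\label{app:tech}

The following facts are classical; part (b) is a form of Hoeffding's lemma.

\begin{lemma}\label{lem:tech}
Let $\phi(b)=e^b-1-b$, and let $q$ be the tilt of $p$ by $u$.
\begin{enumerate}
\item[(a)] $D_p(u)=\min_{a\in\R}\E_p\phi(u-a)$. The minimizer is $a=\log\E_pe^u$, for which $u_i-a=\log(q_i/p_i)$.
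\item[(b)] $\Var_p(u)\le\frac12\|u\|^2$ and $D_p(u)\le\frac14\|u\|^2$. In particular, $\bS_s(\theta)\preceq\frac12\bX_s\bX_s^\top$ for all $\theta\in\R^d$.
\item[(c)] $\phi(b)\le b^2$ for $|b|\le1$. For all $b$, we have $\phi(b)\ge\frac12b^2\min\{1,e^b\}$ and $\phi(b)\ge b^2/(2+|b|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Minimize $e^{-a}\E_pe^u-1-\E_pu+a$ over $a$.

(b) We have $\Var_p(u)\le\frac14(\max u-\min u)^2\le\frac12\|u\|^2$. The function $\nu\mapsto D_p(\nu u)$ and its derivative vanish at $0$, and its second derivative is the variance of $u$ under a tilt of $p$. Integrate twice.

(c) The first bound follows from the power series, and the second from $\phi''(b)=e^b$. For $b\ge0$ the second implies the third. For $b=-z<0$ the third reads $(2+z)e^{-z}\ge2-z$. Here the left side is convex on $z\ge0$ and the right side is its tangent at $0$.
\end{proof}

\subsection{Confidence set}

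We use Ville's inequality: a nonnegative martingale $(Z_t)_{t\ge1}$ with $Z_1=1$ satisfies $\mathbb P(\sup_tZ_t\ge1/\delta)\le\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $f_t(\xi)=\ell_t(\theta_*+\xi)-\ell_t(\theta_*)-\frac\lambda4\|\xi\|^2$. For each $\xi$, the likelihood ratio $\exp(\ell_t(\theta_*+\xi)-\ell_t(\theta_*))$ is a nonnegative martingale starting at $1$. So is its Gaussian average
\[
Z_t=\int e^{f_t(\xi)}\,d\xi\Big/\int e^{-\lambda\|\xi\|^2/4}\,d\xi .
\]
With probability at least $1-\delta$, therefore, $Z_t\le1/\delta$ for all $t$.

Put $\bV_t=\lambda\bI+\sum_{s<t}\bX_s\bX_s^\top$. The strongly concave function $f_t$ has a maximizer $\xi_0$, and $-\nabla^2f_t\preceq\frac12\bV_t$ by Lemma~\ref{lem:tech}(b). Thus $f_t(\xi)\ge f_t(\xi_0)-\frac14\|\xi-\xi_0\|^2_{\bV_t}$, and integration gives $Z_t\ge e^{f_t(\xi_0)}\det(\bV_t/\lambda)^{-1/2}$. By AM--GM and $4L\ge1$,
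\[
\max f_t\le\log\frac1\delta+\frac d2\log\Big(1+\frac{Kt}{d\lambda}\Big)\le\Lambda_t .
\]
This is \eqref{eq:event}.

Now let $\bH=\bH_t(\theta_*)$ and take any $\xi$ with $\|\xi\|_{\bH}=\sqrt\lambda/2$. Then $\|\xi\|\le\frac12$, so the entries of $\bX_s^\top\xi$ lie within $1$ of their mean under $p_s(\theta_*)$. Taking $a$ to be that mean in Lemma~\ref{lem:tech}(a) and using (c) gives $D_{p_s(\theta_*)}(\bX_s^\top\xi)\le\|\xi\|^2_{\bS_s(\theta_*)}$. By Eqs~\eqref{eq:expand} and~\eqref{eq:event},
\[
\nabla\ell_t(\theta_*)^\top\xi\le\Lambda_t+\|\xi\|^2_{\bH}=\Lambda_t+\lambda/4 .
\]
Maximizing over such $\xi$ yields $\|\nabla\ell_t(\theta_*)\|_{\bH^{-1}}\le2\Lambda_t/\sqrt\lambda+\sqrt\lambda/2$. Since $\|\lambda\theta_*\|_{\bH^{-1}}\le\sqrt\lambda S$, we conclude that $\|\nabla\cL_t(\theta_*)\|_{\bH^{-1}}\le\gamma_t$.
\end{proof}

\subsection{Bounds on prediction error}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
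Let $p=p_t(\theta_*)$ and $q=p_t(\theta_*+\xi)$, so that the quantity to bound is $p_0-q_0$. Put $v_i=x_{t,i}^\top\xi-a$, where $a$ attains the minimum in Eq~\eqref{eq:A}, and let $y=(\E_pv^2)^{1/2}$. The definition of the weights gives
\begin{equation}\label{eq:two}
y^2\le c\|\xi\|^2_{\bA_t},\qquad\sum_{i\ne0}v_i^2\le\kappa\|\xi\|^2_{\bA_t}.
\end{equation}
Since $1-z\le-\log z$ and $q$ is the tilt of $p$ by $v$,
\[
p_0-q_0\le p_0\log\frac{p_0}{q_0}=p_0(\E_pv-v_0)+p_0D_p(v).
\]
The first term on the right is the covariance under $p$ of $v$ with the indicator of a purchase. By Cauchy--Schwarz it is at most $y/2$. By Lemma~\ref{lem:tech}(b) and $p_0v_0^2\le y^2$, the second term is at most $\frac14y^2+\frac14\sum_{i\ne0}v_i^2$. If $y\le2$, then $y/2+y^2/4\le y$, so
\begin{equation}\label{eq:oneround}
p_0-q_0\le y+\frac14\sum_{i\ne0}v_i^2 .
\end{equation}
If $y>2$, this holds trivially. Now apply Eq~\eqref{eq:two}.
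\end{proof}

\begin{remark}[Unequal prices]
The lemma, and hence the theorem, also holds for known prices in $[0,1]$. The revenue gain is then at most $\sum_{i\in I}(q_i-p_i)$, where $I=\{i\in\Q_t:q_i>p_i\}$. Merge all outcomes outside $I$ into the outcome $0$, and give it the $p$-weighted mean of their values $v_i$. By Jensen's inequality this does not decrease $\sum_{i\in I}q_i$ and does not increase $y$. Eq~\eqref{eq:oneround} holds for every $p$ and $v$, so it applies to the merged pair.
\end{remark}

\subsection{Size of the confidence set}\label{app:size}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $\theta_1\in C_t(\delta)$, $\theta_2\in\Theta$ and $\xi=\theta_2-\theta_1$. For a round $s<t$, put $p=p_s(\theta_1)$, $q=p_s(\theta_2)$, $u=\bX_s^\top\xi$ and
\[
b_i=\log(q_i/p_i)=u_i-\log\E_pe^u .
\]
Since $|u_i|\le2S$ for all $i$, we have $2+|b_i|\le2c$. The lower bounds in Lemma~\ref{lem:tech}(c) give
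\[
p_i\phi(b_i)\ge\frac{p_ib_i^2}{2c}\quad\text{for all }i,
\qquad
p_i\phi(b_i)\ge\frac{\min\{p_i,q_i\}\,b_i^2}2\ge\frac{b_i^2}{2\kappa}\quad\text{for }i\ne0 .
\]
By Lemma~\ref{lem:tech}(a) and Eq~\eqref{eq:A},
\[
D_p(u)=\sum_ip_i\phi(b_i)\ge\frac12\sum_iw_ib_i^2\ge\frac12\|\xi\|^2_{\bA_s(\theta_1)} .
\]
Insert this into Eq~\eqref{eq:expand} and add the regularizer. With $W=\|\xi\|_{\bG_t(\theta_1)}$, Eqs~\eqref{eq:C} and~\eqref{eq:compare} give
\begin{equation}\label{eq:key}
\cL_t(\theta_2)-\cL_t(\theta_1)\le\nabla\cL_t(\theta_1)^\top\xi-\tfrac12W^2\le\sqrt c\,\gamma_tW-\tfrac12W^2 .
\end{equation}
The right side is at most $c\gamma_t^2-W^2/4$. Taking $(\theta_1,\theta_2)=(\theta_*,\theta)$ proves the first claim. The right side is also at most $c\gamma_t^2/2$. If $\theta\in C_t(\delta)$, we may take $(\theta_1,\theta_2)=(\theta,\theta_*)$ and obtain $\cL_t(\theta_*)-\cL_t(\theta)\le c\gamma_t^2/2$, which proves the second.
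\end{proof}

\subsection{Failure of the diagonal matrix}\label{app:diag}

This section justifies Remark~\ref{rem:fix}(ii) and is not used in the proof of Theorem~\ref{thm:main}. Offering two identical, very attractive items reveals almost nothing about $\theta_*$. It nevertheless adds a constant amount to $\bH_t^{\rm diag}$, and so loosens the constraint in Eq~\eqref{eq:C}.

\begin{prop}\label{prop:diag}
Fix $\delta\in(0,1)$ and $L,M\le1$, and let $\lambda=d\log(KT)$. Run \alg{} with $\bH_t^{\rm diag}$ in place of $\bH_t$, with or without the term $\sqrt\lambda S$ in the radius. There are instances with $d=K=2$, $N=4$ and $T\to\infty$ on which the bound of Theorem~\ref{thm:main} is $\tilde{\mathrm O}(\sqrt T)$, while $\mathbf R_T=\Omega(T^{3/4})$ with probability tending to $1$.
\end{prop}

\begin{proof}
For large $n$, let $T=3n$, $a=\frac12\log n$, $\varepsilon=n^{-1/4}$ and
\[
\Theta=[0,a+1]^2,\qquad\theta_*=(a,a+1),\qquad\theta'=(a+1,a).
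\]
All four items have attribute vector $e_1=(1,0)$ in the first $n$ rounds, and $e_2=(0,1)$ in the next $n$. In the last $n$ rounds, two items have vector $z=\varepsilon(e_1-e_2)$ and two have vector $0$.

In the first $2n$ rounds, for every assortment and every $\theta\in\Theta$, each offered item has $\mu_{t,i}\ge1/5$ and $1-\mu_{t,i}\ge1/(1+e^{a+1})$. In the last $n$ rounds all utilities are $o(1)$. So the assumptions hold with $S=\mathrm O(\log n)$ and $\kappa=\mathrm O(\sqrt n)$, and the bound of Theorem~\ref{thm:main} is $\tilde{\mathrm O}(\sqrt n)$.

Adding an item raises the revenue under any parameter, so the algorithm always offers two items. In the first $2n$ rounds each has probability in $[\frac13,\frac12]$ under $\theta'$. Hence $\bH_t^{\rm diag}(\theta')\succeq\frac49n\,\mathbf I_2$ for $t>2n$. Next,
\[
\nabla\cL_t(\theta')=\nabla\ell_t(\theta_*)+\sum_{s<t}\bX_s\big(p_s(\theta_*)-p_s(\theta')\big)-\lambda\theta' .
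\]
The first term is a martingale with increments of norm at most $2$. By Doob's $L^2$ inequality, its largest norm over $t\le T$ has second moment at most $16T$. Each summand in the second term has norm $\mathrm O(n^{-1/2})$. Indeed, for $s\le2n$ its norm is a difference of no-purchase probabilities, each at most $e^{-a}$. For $s>2n$ it is $z$ times a change in probability of size $\mathrm O(\varepsilon)$. The last term has norm $\mathrm O(\log^2n)$.

It follows that $\max_{2n<t\le T}\|\nabla\cL_t(\theta')\|_{\bH_t^{\rm diag}(\theta')^{-1}}$ is bounded in probability. Either radius is at least $\sqrt\lambda/2$, which tends to infinity. So with probability tending to $1$, the confidence set contains $\theta'$ throughout the last $n$ rounds.

Since $z^\top\theta'=\varepsilon>0$, the algorithm then offers both copies of $z$ in each of these rounds. But $z^\top\theta_*=-\varepsilon$, so each such round loses $\frac23-\frac2{2+e^\varepsilon}\sim\frac29\varepsilon$ against the two zero vectors. The total loss is $\Omega(n^{3/4})$.
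\end{proof}

\end{document}
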